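# An Elementary Proof of Asymptotic Normality for an Omnibus Test of Goodness-of-fit for Conditional Distribution Functions

Claude

*Autonomous unpublished manuscript*

**Key-words:** Conditional distribution function, Cramér-von Mises statistic, Goodness-of-fit test, Local polynomial estimation, Lyapunov's theorem.

## Abstract

We give an elementary proof of the null limit law of the goodness-of-fit statistic of Ducharme and Ferrigno. Given the covariates, distant regions contribute independently to the statistic, and Lyapunov's theorem applies. Under their assumptions, with smoothness required near the domain of integration, we obtain asymptotic normality about an explicit centering computed from the covariates. Their own centering is recovered when the bandwidth also satisfies $nh^{3/2}\to\infty$ in dimension $d=1$, or $\liminf nh^{d+1}>0$ in dimension $d\ge2$. This condition is absent from their statement but weaker than the one their proof uses. For the uniform kernel we show that it is necessary. Local alternatives (when $nh^{3d/2}\to\infty$) and $\sqrt n$-consistently estimated parameters in smooth models follow as corollaries.

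## 1. Introduction

A regression model for a response $Y$ and a covariate $X\in\mathbb R^d$ usually combines assumptions on a mean, a variance and an error law. All of them can be checked at once by testing

$$H_0:\ F(y\mid x)=F_0(y\mid x), \tag{1.1}$$

where $F$ is the conditional cumulative distribution function (*cdf*) of $Y$ and $F_0$ is the one implied by the model. Ducharme and Ferrigno, hereafter DF, use for this purpose an integrated squared distance $T_n$ between $F_0$ and a local polynomial estimator of $F$; see also Ferrigno and Ducharme (2005). Their main result, Theorem 3.1, is the asymptotic normality of $T_n$ under $H_0$. All our references to DF are to the preprint listed in the bibliography.

Such results are commonly proved in one of two ways. The first expands the square into a quadratic form in the observations and applies martingale theory (Hall, 1984) or the theorem of de Jong (1987), as in Härdle and Mammen (1993). DF follow this route. They replace the estimator by an equivalent kernel version through the uniform rates of Masry (1996), and then split the fourth moment of a degenerate $U$-statistic into five terms. The second way makes the sample size Poisson, so that disjoint kernel windows become independent (Rosenblatt, 1975; Beirlant and Mason, 1995; Giné *et al.*, 2003; Lee *et al.*, 2013; Owusu, 2026). It requires a limit theorem for dependent fields and a de-Poissonization step.

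Our argument is closest to the second way, but conditioning on the covariates takes the place of Poissonization. The local polynomial weights then become constants, and disjoint windows involve independent responses. We cut the domain into small cubes separated by thin corridors. The corridors are negligible, the cubes are exactly independent, and Lyapunov's condition follows from the triangle inequality. No $U$-statistic theory or uniform convergence rate is needed. The probabilistic tools are Lyapunov's theorem and the inequalities of Chebyshev, Chernoff and Hoeffding.

The ingredients are classical. Blocking is due to Bernstein (1927) and is standard for integral norms of kernel estimators; see for instance Lopuhaä and Musta (2018). Separating the roles of design and responses in an integrated squared error goes back at least to Hall (1984). Our contribution is their combination into a short proof for $T_n$.

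The proof also shows that **DF's Theorem 3.1, read literally, is false for some small bandwidths allowed by its assumptions**. The fault lies only in the centering. We therefore prove normality with an exact centering for all their bandwidths. We then derive their formula under an extra bandwidth condition, which is weaker than the one implicit in their proof and is necessary when the kernel is uniform.

Section 2 describes the estimator and the assumptions, and Section 3 states the main theorem. Sections 4 and 5 deal with local alternatives and unknown parameters. All proofs are in Section 6.

## 2. The local polynomial estimator of $F(y\mid x)$

Let $(X_i,Y_i)$, $i\ge1$, be independent and identically distributed (*iid*), and let $X_i$ have density $f$. We call $(X_i)_{i\ge1}$ the *design*. The point $x$ ranges over a compact set $\mathcal C$ interior to the support of $f$, and $|\cdot|$ is the maximum norm. The letter $\mathcal M$ denotes a nonrandom constant, independent of $n$, whose value may change.

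Let $z(u)$ be the vector of monomials of degree at most $p$ in $u\in\mathbb R^d$, beginning with $1$, and let $e=(1,0,\dots,0)^t$. Take a kernel $K\ge0$ vanishing outside $[-1,1]^d$ and a bandwidth $h=h_n$. Put

$$\lambda=nh^d,\qquad U_i=\frac{X_i-x}{h},\qquad P_xg=\frac1\lambda\sum_{i=1}^n g(U_i),\qquad S_n(x)=P_x(zz^tK).$$

The local polynomial estimator of order $p$ (Fan and Gijbels, 1996) is

$$\hat F(y\mid x)=\sum_{i=1}^nW_i(x)\,\mathbb I\{Y_i\le y\},\qquad W_i(x)=\lambda^{-1}e^tS_n(x)^{-1}z(U_i)K(U_i).$$

We set $W_i(x)=0$ if $S_n(x)$ is singular. Otherwise the weights reproduce polynomials:

$$\sum_iW_i(x)z(U_i)^t=e^t. \tag{2.1}$$

The equivalent kernel is $\mathcal K(u)=e^tS^{-1}z(u)K(u)$, where $S=\int zz^tK$. It satisfies $\int\mathcal K=1$.

The assumptions below are those of DF. Their proof uses the bounds on $f$ and $F$ at points within distance $h$ of $\mathcal C$, so we state these bounds on a neighborhood $\mathcal V$ of $\mathcal C$.

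*Assumption K:* $K$ is continuous on $[-1,1]^d$ and $S$ is invertible. (DF also ask for bounded derivatives, which we do not need.)

*Assumption X:* On $\mathcal V$, $0<\delta\le f\le\Delta<\infty$ and $f$ has bounded continuous first derivatives.

*Assumption H:* *a)* $h\to0$ and $nh^d/\log n\to\infty$. *b)* $nh^{2p+2+d/2}\to0$.

*Assumption F:* $F(\cdot\mid x)$ has a density. On $\mathcal V$, $F(y\mid\cdot)$ obeys Taylor's formula with remainder of order $p+1$, and its derivatives of that order are bounded uniformly in $x$ and $y$.

Thus there are $\eta>0$ and polynomials $\pi_{x,y}$ of degree at most $p$ such that, for $x\in\mathcal C$, $y\in\mathbb R$ and $|v|\le\eta$,

$$|F(y\mid x+v)-\pi_{x,y}(v)|\le\mathcal M|v|^{p+1},\qquad |F(y\mid x+v)-F(y\mid x)|\le\mathcal M|v|. \tag{2.2}$$

The second bound follows from the first. Indeed, $0\le F\le1$ makes the $\pi_{x,y}$ uniformly bounded on $\{|v|\le\eta\}$, so their coefficients are bounded.

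The following lemma, proved in Subsection 6.1, is all that the normal limit requires of the design.

**Lemma 2.1:** *Under Assumptions K, X and H–a), almost every design has the following properties. For every Riemann integrable $g$ vanishing outside $[-1,1]^d$,*

$$\sup_{x\in\mathcal C}\Big|P_xg-f(x)\int g\Big|\to0. \tag{2.3}$$

*For large $n$ and all $x\in\mathcal C$, $S_n(x)$ is invertible and at most $\mathcal M\lambda$ indices have $|U_i|\le1$. The other indices have $W_i(x)=0$. Finally, uniformly in $i$ and $x$,*

$$\lambda W_i(x)=\mathcal K(U_i)/f(x)+o(1). \tag{2.4}$$

In particular, for large $n$,

$$|W_i(x)|\le\mathcal M/\lambda,\qquad \sum_i|W_i(x)|\le\mathcal M,\qquad \lambda\sum_iW_i(x)^2\le\mathcal M. \tag{2.5}$$

## 3. The test statistic and its behavior under $H_0$

Let $f_0$ be the density of $F_0$, and let $w(x)$ and $w_x(y)$ be positive weights. Set $w^*(x,y)=f_0(y\mid x)w(x)w_x(y)$ for $x\in\mathcal C$, and $w^*=0$ otherwise.

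*Assumption W:* $w^*$ is bounded and $\sup_x\int w^*(x,y)\,dy<\infty$.

Write $\mu$ for the finite measure $w^*\,dx\,dy$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$. The statistic of DF is

$$T_n=nh^{d/2}\|\hat F-F_0\|^2 .$$

Define $\tau_{y,y'}(x)=F_0(y\wedge y'\mid x)-F_0(y\mid x)F_0(y'\mid x)$ and $\kappa(u)=\int\mathcal K(t)\mathcal K(t-u)\,dt$. The constants (7.5) and (7.6) of DF are

$$a=\kappa(0)\int\frac{\tau_{y,y}(x)}{f(x)}\,d\mu,\qquad 
\sigma^2=2\int\kappa(u)^2du\iiint\Big[\frac{\tau_{y,y'}(x)}{f(x)}\Big]^2w^*(x,y)w^*(x,y')\,dy\,dy'dx .$$

As in their statement, $\sigma>0$ is understood. This implies $a>0$, since $\tau_{y,y'}^2\le\tau_{y,y}\tau_{y',y'}$. We also use the centering

$$m_n=nh^{d/2}\int\sum_iW_i(x)^2\,\tau_{y,y}(X_i)\,d\mu(x,y),$$

which can be computed without knowing $f$, and the bandwidth condition

$$nh^{3/2}\to\infty\ \text{ if }d=1,\qquad\qquad \liminf_n nh^{d+1}>0\ \text{ if }d\ge2. \tag{B}$$

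The symbol $\mathcal O_{as}(1)$ stands for an almost surely bounded sequence of random variables.

**Theorem 3.1:** *Suppose that Assumptions K, X, H and W hold, that $F_0$ satisfies Assumption F, and that $H_0$ is true. Then*

$$\frac{T_n-m_n}{\sigma}\xrightarrow{L}N(0,1), \tag{3.1}$$

$$m_n=h^{-d/2}(a+r_n)+o_p(1),\qquad\text{where } |r_n|\le\mathcal M\Big(h+\frac1{nh^d}\Big). \tag{3.2}$$

*If (B) also holds, then*

$$\frac{T_n-h^{-d/2}a\,(1+h\,\mathcal O_{as}(1))}{\sigma}\xrightarrow{L}N(0,1). \tag{3.3}$$

*The $\mathcal O_{as}(1)$ term can be taken bounded by a constant, and equal to $0$ when $d=1$.*

Display (3.3) is the conclusion of DF, who do not list (B). However, their Lemma 7.1 gives the error $(\log n/nh^d)^{1/2}+h$, and their equation (7.4) retains only $h$. That step requires $\log n=O(nh^{d+2})$, which implies (B). The next result shows that (B) cannot be weakened under the present assumptions.

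**Proposition 3.2:** *In the setting of Theorem 3.1, let $K$ be constant on $[-1,1]^d$. Then (3.3) holds for some $\mathcal O_{as}(1)$ sequence if and only if (B) holds.*

This kernel also meets DF's version of Assumption K. The choice $nh^d=(\log n)^2$ violates (B), and it satisfies Assumption H whenever $d<4p+4$. So does $h=n^{-3/4}$ when $d=1$. In the latter case the proof shows that the test centered at $h^{-1/2}a$ rejects a true $H_0$ with probability tending to one.

## 4. Asymptotic power

Keep the law of $X$ fixed, and let the conditional *cdf* for sample size $n$ be $F_{1,n}=F_0+c_nR$, where $R$ is bounded and $c_n=(nh^{d/2})^{-1/2}$.

**Corollary 4.1:** *Suppose Assumptions K, X, H and W, and $nh^{3d/2}\to\infty$. Let $F_0$ and the $F_{1,n}$ satisfy Assumption F with a common bound. Then, under $F_{1,n}$,*

$$(T_n-m_n)/\sigma\xrightarrow{L}N(\|R\|^2/\sigma,\,1).$$

*When $d=1$, $m_n$ may be replaced by $h^{-1/2}a$.*

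DF's Theorem 4.1 treats $d=1$, unit weights and $F_{1,n}$ polynomial in $x$.

## 5. The case of unknown parameters

Now let $F=F_{\theta_0}$ belong to a parametric family with densities $f_\theta$. Write $T_n(\theta)$, $m_n(\theta)$, $a_\theta$ and $\sigma_\theta$ for the quantities of Section 3 built from $F_\theta$.

*Assumption E:* $\hat\theta-\theta_0=O_p(n^{-1/2})$. For $\theta$ near $\theta_0$, $F_\theta$ has two continuous $\theta$-derivatives, bounded uniformly on $\mathcal V\times\mathbb R$. Moreover, $f_\theta$ is continuously differentiable in $\theta$, with $|\partial f_\theta(y\mid x)/\partial\theta|\le\psi_x(y)$ and $\sup_{x\in\mathcal C}\int w(x)w_x(y)\psi_x(y)\,dy<\infty$.

DF state the last bound without the weights, but their proof uses it in weighted form. For bounded weights their version implies ours.

**Corollary 5.1:** *Suppose Assumption E and the assumptions of Theorem 3.1 with $F_0=F_{\theta_0}$. Then (3.1), and under (B) also (3.3), remain true with $T_n(\hat\theta)$, $m_n(\hat\theta)$, $a_{\hat\theta}$, $\sigma_{\hat\theta}$ in place of $T_n$, $m_n$, $a$, $\sigma$.*

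## 6. Technical details

### 6.1 Proof of Lemma 2.1

Fix an integer $k$ and tile $\mathbb R^d$ with cubes of side $h/k$. There are $O(h^{-d})=O(n)$ tiles within distance $h$ of $\mathcal C$. The number $N$ of design points in such a tile is binomial, with $\mathbb EN\ge\delta\lambda k^{-d}$. Chernoff's inequality gives

$$\mathbb P\big[|N-\mathbb EN|>\mathbb EN/k\big]\le2\exp(-\mathbb EN/3k^2),$$

which is eventually below $n^{-3}$ by Assumption H–a).

By the Borel-Cantelli lemma and Assumption X, the following therefore holds almost surely, for each $k$ and all large $n$. For every $x\in\mathcal C$, every tile meeting $x+[-h,h]^d$ contains $\lambda k^{-d}(f(x)+\varepsilon)$ design points, with $|\varepsilon|\le\mathcal M/k$ and $\mathcal M$ independent of $k$.

For $g\ge0$ and large $k$, $P_xg$ then lies between $f(x)-\mathcal M/k$ times a lower Darboux sum of $g$ and $f(x)+\mathcal M/k$ times an upper one, on a grid of mesh $1/k$. These sums tend to $\int g$ as $k\to\infty$, uniformly in the position of the grid. This proves (2.3) for $g\ge0$, and hence for all $g$ by linearity.

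Taking for $g$ the indicator of $[-1,1]^d$ bounds the number of indices. Taking the entries of $zz^tK$ gives $S_n(x)\to f(x)S$ uniformly. Hence $S_n(x)^{-1}\to S^{-1}/f(x)$ uniformly, which gives (2.4). ■

### 6.2 Proof of Theorem 3.1: the normal limit

We begin with an identity.

**Lemma 6.1:** *Let $(\xi_i,\xi_i')$, $i\le n$, be independent centered pairs with $|\xi_i|,|\xi_i'|\le\varepsilon$. Put $\Xi=\sum\xi_i$ and $\Xi'=\sum\xi_i'$. Then*

$$\big|\mathrm{Cov}(\Xi^2,\Xi'^2)-2(\mathbb E\,\Xi\Xi')^2\big|\le3\varepsilon^2\,\mathbb E\,\Xi^2 .$$

**Proof.** By expansion, the difference equals $\sum_i\{\mathrm{Cov}(\xi_i^2,\xi_i'^2)-2(\mathbb E\xi_i\xi_i')^2\}$. Both $|\mathrm{Cov}(\xi_i^2,\xi_i'^2)|$ and $(\mathbb E\xi_i\xi_i')^2$ are at most $\varepsilon^2\mathbb E\xi_i^2$. ■

**Proof of (3.1).** Fix a design as in Lemma 2.1 and take $n$ large. All probabilities in this proof are conditional on the design, so the $Y_i$ are independent with *cdf*s $F_0(\cdot\mid X_i)$. It is enough to prove (3.1) conditionally, since dominated convergence then removes the conditioning.

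For $s=(x,y)\in\mathcal C\times\mathbb R$, write $\hat F-F_0=\lambda^{-1/2}Z+D$, where

$$Z(s)=\sqrt\lambda\sum_iW_i(x)\big(\mathbb I\{Y_i\le y\}-F_0(y\mid X_i)\big),\qquad D(s)=\sum_iW_i(x)F_0(y\mid X_i)-F_0(y\mid x).$$

The function $D$ is nonrandom. The centered field $Z$ has two properties.

- *Finite range.* The restrictions of $Z$ to sets of $x$ at mutual distances greater than $2h$ are independent, because they involve disjoint groups of responses.
- *Bounded moments.* Hoeffding's (1963) inequality and (2.5) give $\mathbb P[|Z(s)|>t]\le2\exp\{-2t^2/(\lambda\sum_i W_i(x)^2)\}\le2e^{-t^2/\mathcal M}$. Hence $\mathbb EZ(s)^8\le\mathcal M$.

Let $\phi(s)$ be a function of $s$ and $Z(s)$. By finite range,

$$\mathrm{Cov}(\phi(s),\phi(s'))\le\tfrac12\big(\mathbb E\phi(s)^2+\mathbb E\phi(s')^2\big)\,\mathbb I\{|x-x'|\le2h\}.$$

Assumption W gives $\mu(A\times\mathbb R)\le\mathcal M\,\mathrm{vol}(A)$ for every Borel set $A$. Integrating the last display in $s$ and $s'$ therefore yields

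$$\mathbb V\Big(\int\phi\,d\mu\Big)\le\mathcal Mh^d\int\mathbb E\phi^2\,d\mu. \tag{6.1}$$

*Step 1: the bias.* We have

$$T_n=h^{-d/2}\|Z\|^2+2\sqrt n\,\langle Z,D\rangle+nh^{d/2}\|D\|^2. \tag{6.2}$$

By (2.1), (2.2) and (2.5), $|D|\le\mathcal Mh^{p+1}$. The last term of (6.2) thus tends to $0$ by Assumption H–b). The middle term is centered, and by (6.1) its variance is at most $\mathcal Mnh^d\|D\|^2\to0$. Since $m_n=h^{-d/2}\mathbb E\|Z\|^2$, we get $T_n-m_n=Q(\mathcal C)+o_p(1)$, where

$$Q(A)=h^{-d/2}\int_{A\times\mathbb R}(Z^2-\mathbb EZ^2)\,d\mu,\qquad A\subseteq\mathcal C.$$

By the bounded moments of $Z$, (6.1) and Minkowski's inequality give, respectively,

$$\mathbb V(Q(A))\le\mathcal M\,\mathrm{vol}(A),\qquad \mathbb EQ(A)^4\le\mathcal Mh^{-2d}\,\mathrm{vol}(A)^4. \tag{6.3}$$

*Step 2: the variance.* Let $\Gamma(s,s')=\mathbb EZ(s)Z(s')$, which is bounded by $\mathcal M$. The summands of $Z$ are bounded by $\mathcal M\lambda^{-1/2}$, so Lemma 6.1 gives $\mathrm{Cov}(Z(s)^2,Z(s')^2)=2\Gamma(s,s')^2+O(1/\lambda)$. This covariance vanishes when $|x-x'|>2h$. Substituting $x'=x+hu$,

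$$\mathbb V(Q(\mathcal C))=2\int_{|u|\le2}\Big[\iiint\Gamma^2\,w^*(x,y)\,w^*(x+hu,y')\,dy\,dy'dx\Big]du+O(1/\lambda).$$

Fix $u$. By (2.4), (2.2), Assumption X and then (2.3),

$$\Gamma=\lambda\sum_iW_i(x)W_i(x')\tau_{y,y'}(X_i)=\frac{\tau_{y,y'}(x)}{f(x)^2}P_x\big[\mathcal K(\cdot)\mathcal K(\cdot-u)\big]+o(1)=\frac{\tau_{y,y'}(x)}{f(x)}\kappa(u)+o(1), \tag{6.4}$$

uniformly in $y$, $y'$ and in $x$ such that $x,x'\in\mathcal C$.

Next, replacing $w^*(x+hu,y')$ by $w^*(x,y')$ in the bracket costs at most

$$\mathcal M\iint|w^*(x+hu,y')-w^*(x,y')|\,dx\,dy'.$$

We make this replacement after substituting (6.4). The cost tends to $0$ because translation is continuous in $L_1$. The bracket is bounded by $\mathcal M$, and $\kappa(u)=0$ for $|u|>2$. Dominated convergence in $u$ now gives $\mathbb V(Q(\mathcal C))\to\sigma^2$.

*Step 3: the blocks.* Put $\ell=h^{3/4}$ and tile $\mathbb R^d$ with cells of side $\ell+3h$. Only $O(\ell^{-d})$ cells meet $\mathcal C$. In each of them take the concentric cube of side $\ell$, and call $A_1,A_2,\dots$ the intersections of these cubes with $\mathcal C$. The remainder $A_0$ of $\mathcal C$ has volume $O(\ell^{-d}\cdot\ell^{d-1}h)=O(h^{1/4})$.

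By (6.3), $Q(A_0)\to0$ in $L_2$. By finite range, $Q(A_1),Q(A_2),\dots$ are independent. They are centered, and their sum $Q(\mathcal C)-Q(A_0)$ has variance tending to $\sigma^2$. Finally, by (6.3),

$$\sum_{k\ge1}\mathbb EQ(A_k)^4\le\mathcal M\,\ell^{-d}h^{-2d}\ell^{4d}=\mathcal Mh^{d/4}\to0 .$$

These are the hypotheses of Lyapunov's theorem. Hence $Q(\mathcal C)\xrightarrow{L}N(0,\sigma^2)$. ■

### 6.3 Proof of Theorem 3.1: the centering

The responses play no role here, and probabilities now refer to the design.

**Lemma 6.2:** *Suppose Assumptions X and H–a). Let $g$ and $q$ be bounded and measurable, with $g$ vanishing outside $[-1,1]^d$. Put $N_g(x)=P_xg-\mathbb EP_xg$. Then*

$$\int_{\mathcal C}qN_g\,dx=O_p(n^{-1/2}),\qquad \lambda\int_{\mathcal C}qN_g^2\,dx\xrightarrow{P}\int_{\mathcal C}qf\,dx\int g^2 .$$

**Proof.** The first integral is the centered average of the bounded *iid* variables $h^{-d}\int_{\mathcal C}q(x)g((X_i-x)/h)\,dx$. For the second, note that

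$$\lambda\,\mathbb EN_g(x)N_g(x')=\int g(u)\,g\Big(u+\frac{x-x'}h\Big)f(x+hu)\,du+O(h^d).$$

This is bounded. It tends to $f(x)\int g^2$ if $x=x'$, and to $0$ otherwise. So the mean of $\lambda\int qN_g^2$ has the stated limit. Its variance tends to $0$ by dominated convergence and Lemma 6.1, applied to $\sqrt\lambda N_g(x)$ and $\sqrt\lambda N_g(x')$ with $\varepsilon=\mathcal M\lambda^{-1/2}$. ■

**Proof of (3.2) and (3.3).** Let $q(x)=\int\tau_{y,y}(x)w^*(x,y)\,dy$, which is bounded. Replacing $\tau_{y,y}(X_i)$ by $\tau_{y,y}(x)$ in $m_n$ and using (2.2) and (2.5), we get

$$h^{d/2}m_n=\int_{\mathcal C}q(x)\,\lambda\sum_iW_i(x)^2\,dx+O(h).$$

Now $\lambda\sum_iW_i(x)^2=\Phi(P_xG)$, where

$$G=(zz^tK,\ zz^tK^2),\qquad \Phi(V_1,V_2)=e^tV_1^{-1}V_2V_1^{-1}e .$$

The function $\Phi$ is smooth near the compact set $\{t\int G:\delta\le t\le\Delta\}$, and $\Phi(f(x)\int G)=\kappa(0)/f(x)$. The increment $P_xG-f(x)\int G$ tends to $0$ uniformly by (2.3), and it equals $N_G(x)+O(h)$ by Assumption X.

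Let $\Phi_x'$ be the derivative of $\Phi$ at $f(x)\int G$. Almost surely for large $n$, Taylor's formula gives

$$\Phi(P_xG)=\frac{\kappa(0)}{f(x)}+\Phi_x'\big(N_G(x)+O(h)\big)+\rho_n(x),\qquad|\rho_n(x)|\le\mathcal M\big(|N_G(x)|^2+h^2\big).$$

Integrate this against $q$ and apply Lemma 6.2 to the entries of $G$. Since $n^{-1/2}=o(h^{d/2})$,

$$h^{d/2}m_n=a+O(h)+\int_{\mathcal C}q\rho_n\,dx+o_p(h^{d/2}). \tag{6.5}$$

The constant in $O(h)$ is nonrandom, and $|\int q\rho_n|\le\mathcal M(h^2+1/\lambda)$ with probability tending to one. Let $r_n$ be the sum of the two middle terms of (6.5) when this sum is at most $\mathcal M(h+1/\lambda)$ in absolute value, and $0$ otherwise. This gives (3.2).

Now assume (B). If $d=1$, then $h^{-1/2}r_n\to0$. If $d\ge2$, then $1/\lambda=O(h)$, so $r_n/(ah)$ is bounded by a constant. In both cases (3.3) follows from (3.1) and (3.2). ■

### 6.4 Proof of Proposition 3.2

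Only necessity remains. Rescaling $K$ does not change the weights, so let $K=1$ on $[-1,1]^d$. Then $\Phi(P_xG)=e^tS_n^{-1}e$. With $\bar S=f(x)S$ and $E=S_n-\bar S$, we have the identity

$$S_n^{-1}=\bar S^{-1}-\bar S^{-1}E\bar S^{-1}+\bar S^{-1}ES_n^{-1}E\bar S^{-1}.$$

Hence $\rho_n=b^tS_n^{-1}b$, where $b=E\bar S^{-1}e$. The first coordinate of $b$ is

$$\frac{P_x\mathcal K-f(x)}{f(x)}=\frac{N_{\mathcal K}(x)}{f(x)}+O(h).$$

For large $n$, $S_n$ is positive definite and bounded, so $\rho_n\ge c_1N_{\mathcal K}^2-\mathcal Mh^2$ for some $c_1>0$. Also $q\ge0$, and $\int qf>0$ because $a>0$. Lemma 6.2 and (6.5) then give a constant $c>0$ such that

$$m_n\ge h^{-d/2}\big(a+c/\lambda-\mathcal Mh\big)+o_p(1). \tag{6.6}$$

Assume (3.3). If $d\ge2$, subtracting it from (3.1) shows that $h^{d/2}m_n-a=O_p(h)$. Then (6.6) forces $1/\lambda=O(h)$, which is (B).

If $d=1$, (3.3) implies $\mathbb P[T_n\le h^{-1/2}a]\to1/2$. Suppose that $nh^{3/2}$ is bounded along a subsequence. By (6.6) there is $\varepsilon>0$ such that, along it, $m_n\ge h^{-1/2}a+\varepsilon$ with probability tending to one. Then (3.1) gives $\limsup\mathbb P[T_n\le h^{-1/2}a]<1/2$ along that subsequence, a contradiction. ■

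When $d=1$ and $nh^{3/2}\to0$, (6.6) and (3.1) give $T_n-h^{-1/2}a\xrightarrow{P}+\infty$. This is the claim made about $h=n^{-3/4}$ in Section 3.

### 6.5 Proof of Corollary 4.1

Only the law of each sample matters, so we may use one design sequence and draw new responses for each $n$. In the definitions of $Z$ and $D$, replace $F_0(y\mid X_i)$ by $F_{1,n}(y\mid X_i)$. Finite range, bounded moments, (6.1), (6.2) and (6.3) are unchanged.

The covariance $\tau_{y,y'}(X_i)$ changes by $O(c_n)=o(1)$. Thus (6.4) still holds, and $Q(\mathcal C)\xrightarrow{L}N(0,\sigma^2)$. Moreover $h^{-d/2}\mathbb E\|Z\|^2=m_n+O(h^{-d/2}c_n)$, and $h^{-d}c_n^2=(nh^{3d/2})^{-1}\to0$.

Finally, $D=c_nR+O(h^{p+1})=c_n(R+o(1))$ by Assumption H–b). The last term of (6.2) therefore tends to $\|R\|^2$, and the middle term has variance $O(h^{d/2})$. This proves the first assertion. The second follows from (3.2), which concerns the design only. ■

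### 6.6 Proof of Corollary 5.1

Define $\mu$, $Z$ and $D$ at $\theta_0$. The conditional bounds of Subsection 6.2 have nonrandom constants, so the resulting orders in probability also hold unconditionally. Let $\dot F$ be the $\theta$-gradient of $F_\theta$ at $\theta_0$. Uniformly in $s$,

$$J:=F_{\hat\theta}-F_{\theta_0}=(\hat\theta-\theta_0)^t\dot F+O_p(1/n)=O_p(n^{-1/2}).$$

Let $\nu$ be the finite measure $w(x)w_x(y)\psi_x(y)\,dx\,dy$ on $\mathcal C\times\mathbb R$. Replacing the weight $f_{\hat\theta}$ by $f_{\theta_0}$ changes $T_n(\hat\theta)$ by at most

$$O_p(n^{-1/2})\;nh^{d/2}\int(\lambda^{-1/2}Z+D-J)^2d\nu=O_p(n^{-1/2}h^{-d/2})=o_p(1).$$

Hence

$$T_n(\hat\theta)-T_n(\theta_0)=nh^{d/2}\big(\|J\|^2-2\langle D,J\rangle\big)-2\sqrt n\,\langle Z,J\rangle+o_p(1).$$

The first term is $o_p(1)$ by the Cauchy-Schwarz inequality, since $nh^{d/2}\|J\|^2=O_p(h^{d/2})$ and $nh^{d/2}\|D\|^2\to0$. By (6.1), $\langle Z,\dot F\rangle=O_p(h^{d/2})$. Also $\|Z\|=O_p(1)$, so the second term is $O_p(h^{d/2}+n^{-1/2})$. Thus $T_n(\hat\theta)=T_n(\theta_0)+o_p(1)$.

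By Assumption E and (2.5), each of $h^{d/2}m_n(\theta)$, $a_\theta$ and $\sigma_\theta^2$ changes by $O_p(n^{-1/2})=o_p(h^{d/2})$ when $\theta_0$ is replaced by $\hat\theta$. Theorem 3.1 and Slutsky's lemma complete the proof. ■

## References

Beirlant, J., Mason, D.M. (1995): On the asymptotic normality of $L_p$-norms of empirical functionals. *Mathematical Methods of Statistics*, **4**, 1-19.

Bernstein, S. (1927): Sur l'extension du théorème limite du calcul des probabilités aux sommes de quantités dépendantes. *Mathematische Annalen*, **97**, 1-59.

de Jong, P. (1987): A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields*, **75**, 261-277.

Ducharme, G.R., Ferrigno, S.: An omnibus test of goodness-of-fit for conditional distribution functions with applications to regression models. Preprint.

Fan, J., Gijbels, I. (1996): *Local Polynomial Modelling and Its Applications*. Chapman and Hall, London.

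Ferrigno, S., Ducharme, G.R. (2005): Un test d'adéquation global pour la fonction de répartition conditionnelle. *Comptes Rendus Mathématique*, **341**, 313-316.

Giné, E., Mason, D.M., Zaitsev, A.Yu. (2003): The $L_1$-norm density estimator process. *Annals of Probability*, **31**, 719-768.

Hall, P. (1984): Integrated square error properties of kernel estimators of regression functions. *Annals of Statistics*, **12**, 241-260.

Härdle, W., Mammen, E. (1993): Comparing nonparametric versus parametric regression fits. *Annals of Statistics*, **21**, 1926-1947.

Hoeffding, W. (1963): Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, 13-30.

Lee, S., Song, K., Whang, Y.-J. (2013): Testing functional inequalities. *Journal of Econometrics*, **172**, 14-32.

Lopuhaä, H.P., Musta, E. (2018): Central limit theorems for the $L_p$-error of smooth isotonic estimators. arXiv:1805.12430.

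Masry, E. (1996): Multivariate local polynomial regression for time series: uniform strong consistency and rates. *Journal of Time Series Analysis*, **17**, 571-599.

Owusu, J. (2026): Asymptotic theory of integrated pairwise-difference functionals of kernel estimators, with applications to treatment effect heterogeneity. arXiv:2611.10383.

Rosenblatt, M. (1975): A quadratic measure of deviation of two-dimensional density estimates and a test of independence. *Annals of Statistics*, **3**, 1-14.
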